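# Non-Stationary Dueling Bandits with Slates: One Logarithm per Slot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stationary dueling bandits, weak regret can be bounded independently of the time horizon $T$. The known bounds for $M\ge2$ stationary segments grow like $\log T$. We ask how much of this growth is due to showing only two arms at a time. The learner may now show a slate of $k<K$ of the $K$ arms. It still observes a single duel per time step, and it suffers regret whenever the slate misses the current Condorcet winner. We prove that the minimax regret is bounded in $T$ if and only if $M<k$. Otherwise it grows like the $(k-1)$-fold iterated logarithm of $T$, and we determine the leading constant for every $k\ge2$. The upper bound is attained by the *Hall of Fame* algorithm, which is given a lower bound on the gap but neither $M$ nor $T$. The matching lower bound already holds for totally ordered arms.

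## 1 Introduction

In the *dueling bandits* problem (Yue & Joachims, 2009), a learner repeatedly presents two of $K$ arms and observes a noisy preference between them. The best arm is usually taken to be the *Condorcet winner* (CW), which beats every other arm with probability at least $1/2+\Delta$. The *binary weak regret* counts the time steps at which the CW is not presented. It models a user who is content as long as the best option is on display. For fixed preferences, this regret can be bounded independently of the horizon (Chen & Frazier, 2017), because one slot can hold the presumed winner while the other explores for free.

Kolpaczki, Bengs and Hüllermeier (2022) studied weak regret when the preferences change abruptly $M-1$ times. Their algorithm *Beat the Winner Reset* (BtWR) has regret $\mathcal O(KM\log(K+T)/\Delta^2)$, so the horizon reappears. They trace this to the time a new winner needs to replace an established incumbent.

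That delay is costly for a specific reason. A long-standing incumbent should be dropped only on strong evidence. As long as it occupies one of two slots, its possible successors cannot be compared with each other. With a third slot, the old incumbent could stay on display while they compete. This leads to our question:

*Does a spare slot remove the dependence on the horizon, and if not, how many slots are needed?*

One spare slot absorbs one change, but not two. A second change can arrive during the roughly $\log T$ steps in which the first winner must still be shown. Within that period the learner faces the two-slot problem again, now with horizon $\log T$, and it pays $\log\log T$. We show that this recursion describes the problem exactly.

### 1.1 Our Contributions

We formulate the problem for slates of size $k$ in Section 2. The case $k=2$ is the setting of Kolpaczki et al. Write $\log^{(j)}$ for the $j$-fold iterated logarithm. Our main result is that, for every $\eta\in(0,1)$, the minimax regret is

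$$
(1\pm\eta)\cdot\frac{K-k}{K-k+1}\cdot\frac{(M-k+1)_+\;\log^{(k-1)}(T\Delta^2/M)}{\mathrm{kl}\big(\tfrac12+\Delta,\tfrac12-\Delta\big)}\;\pm\;C_\eta\frac{KM}{\Delta^2},
$$

where $C_\eta$ depends on $\eta$ alone. This has four consequences:

- Each additional slot applies another logarithm to the horizon.
- The regret is bounded in $T$ exactly when there are more slots than segments.
- About $\log^*T$ slots give regret $\mathcal O(KM/\Delta^2)$ for every $M$.
- For ordinary pairs, the asymptotic price of a changepoint is $\frac{K-2}{K-1}\log T/\mathrm{kl}(\frac12+\Delta,\frac12-\Delta)$.

Section 3 presents the *Hall of Fame* algorithm and the upper bound. Section 4 gives the lower bound, which nests changepoints at exponentially separated time scales.

### 1.2 Related Work

For stationary weak regret, Winner Stays (Chen & Frazier, 2017) and Beat the Winner (Peköz et al., 2020) were followed by the algorithms of Saad et al. (2024) and Wang & Ding (2026). These last two works establish the optimal binary rate $K/\Delta^2$.

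For non-stationary weak regret, the closest work is that of Kolpaczki et al. (2022). Their lower bound $\Omega(\sqrt{KMT})$ uses gaps that shrink with $T$, so it leaves the role of $T$ at a fixed gap open. Gupta & Saha (2021), Buening & Saha (2023) and Suk & Agarwal (2023) study strong regret under non-stationarity. Presenting more than two arms is the subject of multi-dueling bandits (Brost et al., 2016; Saha & Gopalan, 2018). We are not aware of weak regret results for changing preferences in that literature.

Several of our tools are borrowed:

- Rounds whose length is logarithmic in a resettable counter come from BtWR.
- Testing an incumbent against all arms and replacing it through a tournament is the pattern of *ScreenAndReplace* (Wang & Ding, 2026).
- Knockout tournaments with growing match lengths go back to Feige et al. (1994).
- The statistic that we call debt is the CUSUM statistic of Page (1954).
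- Lemma 4.1 is a version of a standard change-of-measure argument for detection delays (Lai, 1998; Garivier & Moulines, 2011). Gafni et al. (2026) prove a related logarithmic lower bound for tracking a mean.

The new ingredients are the rule that allocates the spare slots and the nested construction that proves it optimal. Iterated logarithms also arise in best-arm identification with few rounds or little memory (Agarwal et al., 2017; Assadi & Wang, 2020). There the environment is stationary and the logarithms apply to the number of arms.

## 2 Problem Formulation

There are arms $a_1,\dots,a_K$, a slate size $k$ with $2\le k<K$, and a horizon $T$. Changepoints $1=\nu_0<\nu_1<\dots<\nu_M=T+1$ divide time into segments $S_m=\{\nu_{m-1},\dots,\nu_m-1\}$. In segment $S_m$, arm $a_i$ beats $a_j$ with probability $p^{(m)}_{i,j}=1-p^{(m)}_{j,i}$. Each segment has a CW $a_{m^*}$ with $p^{(m)}_{m^*,j}\ge\frac12+\Delta$ for all $j\ne m^*$.

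The learner knows $\Delta\in(0,\frac14]$. The matrices and changepoints are fixed in advance and unknown. We assume nothing about segment lengths or about preferences among the other arms.

At time $t$, the learner shows a slate $V_t$ of at most $k$ arms. It selects two arms of $V_t$ and observes one independent duel between them. Its cumulative binary weak regret is

$$
R(T)=\sum_{m=1}^M\sum_{t\in S_m}\mathbb I\{a_{m^*}\notin V_t\}.
$$

Let $R^*$ be the infimum, over all possibly randomized algorithms, of the supremum of $\mathbb E[R(T)]$ over instances with at most $M\le T$ segments.

Logarithms are natural. We use the truncated iterated logarithms

$$
L_0(x)=\max\{1,x\},\qquad L_{j+1}(x)=\max\{1,\log L_j(x)\},
$$

and set $\log^*x=\min\{j:L_j(x)=1\}$. Further, let

$$
\rho=\frac{K-k}{K-k+1},\qquad \beta=\log\frac{1+2\Delta}{1-2\Delta},\qquad d=2\Delta\beta=\mathrm{kl}\big(\tfrac12+\Delta,\tfrac12-\Delta\big).
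$$

Then $\frac12\le\rho<1$, $4\Delta\le\beta\le4.4\Delta$ and $8\Delta^2\le d\le8.8\Delta^2$. Constants $C_g$ and $C_\eta$ depend only on their subscript and may change between occurrences.

## 3 Hall of Fame

The *Hall of Fame* algorithm (HoF, Algorithm 1) proceeds in rounds. Two slots are used to test an incumbent $a_I$ and to replace it if necessary. The other $k-2$ slots form the *hall*. The hall is fixed during a round and is shown at every time step of that round.

HoF has an integer parameter $g\ge2$. The choice $g=2$ gives the right order of regret, and large $g$ approaches the right constant. Set

$$
\varepsilon=\frac1{500g},\qquad \mu=2\Delta\Big(1-\frac1g\Big),\qquad \ell=\frac{2g^2}{\Delta},
$$

$$
N(c)=\left\lceil\frac{g}{(g-1)d}\Big(11g^2K+\frac{g+1}{g^2}\log c\Big)\right\rceil .
$$

**Laps.** A *lap* of length $N$ lasts exactly $N$ time steps, and the incumbent is shown throughout. At its start, every other arm is *active* and has score $0$. The incumbent duels the active arms outside the hall in cyclic order, one duel at a time. If there are none, it cycles through the active arms in the hall.

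A challenger's score changes by $1-\mu$ when it wins and by $-1-\mu$ when it loses. Once its score is at most $-\ell$, it is *dismissed* and is no longer active. The incumbent *passes* the lap if all other arms are dismissed, and *fails* otherwise. Any steps left after all arms are dismissed are filled with ignored duels.

**Knockouts.** A *knockout* is a single-elimination tournament on all $K$ arms, with a bye in any stage that has an odd number of arms. A match in stage $i$ consists of $\lceil\log(2^{i+1}/\varepsilon)/(2\Delta^2)\rceil$ duels. It is decided by majority, with ties broken arbitrarily.

**The roster.** The incumbent at the end of a round is that round's *victor*. Victors are recorded on a *roster*, where each member $a_i$ has an *age* $A_i$ and a *debt* $D_i$. A member is removed when its debt exceeds the logarithm of its age. The hall consists of the oldest members.

**Algorithm 1: Hall of Fame (HoF)**

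```
Input: K, k, Δ, g
I ← 1;  c ← 1;  roster ← {a_1} with A_1 = 1, D_1 = 0
while time steps left do
    hall ← the k−2 oldest members of the roster (all, if there are fewer)
    if a_I is in the hall then c ← 1
    play laps of length N(c) until a_I passes one or has failed g
    if a_I passed then c ← c+1
    else a_I ← winner of a knockout;  c ← 1
    for each member a_i of the roster do
        A_i ← A_i + 1
        if i = I then D_i ← max{0, D_i − 1} else D_i ← D_i + 2
        if D_i > log A_i then remove a_i from the roster
    if a_I is not on the roster then add it with A_I = 1, D_I = 0
```

The *counter of a round* is the value of $c$ used for its laps. As in BtWR, a large counter protects the incumbent against bad luck, but it also delays the reaction to a change. An incumbent in the hall needs no such protection, so its counter is kept at $1$.

**Non-Stationary Regret Analysis.** All proofs are in Appendix A. We begin with the error probabilities of a single round.

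**Lemma 3.1.** *Suppose that $w$ is the CW throughout the lap or round considered. Conditionally on the past:*

1. *If $w$ is not the incumbent, it is dismissed in the lap with probability at most $\varepsilon/(2g)$.*
2. *If $w$ is the incumbent and the counter is $c$, it fails all $g$ laps with probability at most $e^{-g^3K}c^{-1-1/g}$.*
3. *The victor of the round is $w$ with probability at least $1-\varepsilon$.*

The algorithm never computes an iterated logarithm. It arises from the next lemma, which holds for every sequence of duel outcomes.

**Lemma 3.2.** *At the start of any round, two different members with ages $A\ge A'$ satisfy $A'\le1+2\log A$. The incumbent is a member, and its age is at least the counter $c$. If the round starts by time $T$, then*

$$
\log c\le L_{k-1}(T\Delta^2)+3 .
$$

Next, we show that the past affects the regret of a segment only through the counter with which the segment is entered. Let $c_m$ be the counter of the round containing time step $\nu_{m-1}$.

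**Lemma 3.3.** *The expected regret of HoF in $S_m$ is at most*

$$
\Big(\rho+\frac8g\Big)\frac{\mathbb E[\log c_m]}{d}+C_g\frac K{\Delta^2}.
$$

A large counter requires $k-1$ old members, and an arm that has never been the CW is unlikely to grow old. Hence the first $k-1$ segments are cheap.

**Lemma 3.4.** *For $m\le k-1$ we have $\mathbb E[\log c_m]\le C_gK$.*

We now sum Lemma 3.3 over the segments, using Lemma 3.4 for $m\le k-1$ and Lemma 3.2 for $m\ge k$. This gives the main result of the section.

**Theorem 3.5.** *For all $T$ and $M$, the expected cumulative binary weak regret of HoF satisfies*

$$
\mathbb E[R(T)]\le\Big(\rho+\frac8g\Big)\frac{(M-k+1)_+\,L_{k-1}(T\Delta^2)}{d}+C_g\frac{KM}{\Delta^2}.
$$

If the ratio $T/M$ is known, it can take the place of $T$.

**Corollary 3.6.** *HoF restarted every $\lceil T/M\rceil$ steps satisfies the bound of Theorem 3.5 with $L_{k-1}(T\Delta^2/M)$ in place of $L_{k-1}(T\Delta^2)$.*

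The proofs use only that each segment has a fixed CW with gap at least $\Delta$. Both results therefore remain valid if the matrix changes at every step and $M-1$ counts only the switches of the CW.

## 4 Weak Regret Lower Bounds

A *ranking matrix* is given by a total order of the arms in which each arm beats every lower arm with probability exactly $\frac12+\Delta$. Fix an algorithm and $\eta\in(0,\frac1{10}]$. For a time window $W$, let $Y_a(W)$ be the number of steps $t\in W$ with $a\notin V_t$. Define

$$
\Phi(n)=n\big\lceil e^{(1+2\eta)nd}\big\rceil .
$$

All proofs are in Appendix B. First, an arm that is shown almost constantly over a long interval is locked into the slate during some window of logarithmic length, whatever happens in that window.

**Lemma 4.1.** *Suppose that a ranking matrix is used on an interval $J$ of length $\Phi(n)$ and that $\mathbb E[Y_a(J)]\le n$. Cut $J$ into consecutive windows of length $n$. One of these windows, $W$, has the following property. If the matrices before $W$ are kept and those in $W$ are replaced by any sequence of ranking matrices, then*

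$$
\mathbb E[Y_a(W)]\le2n\,e^{-\eta^2nd/5}.
$$

Second, once $k-1$ arms are locked in, the remaining slot can do no better than guess.

**Lemma 4.2.** *Let $F$ be a set of $k-1$ arms and $W$ a window of length $n\ge1/d$. Fix the matrices before $W$. Suppose that $\sum_{a\in F}\mathbb E[Y_a(W)]\le\eta^2/d$ whichever ranking matrix is used on $W$. Then some ranking matrix whose CW lies outside $F$ causes expected regret at least $(\rho-2\eta)n$ in $W$.*

We lock in $k-2$ arms by applying Lemma 4.1 to nested windows, at the cost of one segment each. Inside the innermost window, every further changepoint forces the regret of Lemma 4.2.

**Lemma 4.3.** *Let $b,n\ge1$ be integers with $nd\ge C_\eta k$, for a sufficiently large $C_\eta$. Put $n_1=b\,\Phi(n)$ and $n_{j+1}=\Phi(n_j)$. After any fixed sequence of matrices, the next $n_{k-1}$ steps can be filled with at most $k-1+b$ segments of ranking matrices so that the expected regret in these steps is at least $b(\rho-2\eta)n$.*

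Concatenating such blocks gives part (i) of the following theorem. Part (ii) adapts the standard argument used by Kolpaczki et al. (2022) to slates.

**Theorem 4.4.** *For every algorithm and every $\eta\in(0,1)$:*

*(i) There is an instance with at most $M$ segments, all with ranking matrices, such that*

$$
\mathbb E[R(T)]\ge(1-\eta)\,\rho\,\frac{(M-k+1)_+\,L_{k-1}(T\Delta^2/M)}{d}-C_\eta\frac{KM}{\Delta^2}.
$$

*(ii) If $K\ge3k/2$, there is an instance with at most $M$ segments such that*

$$
\mathbb E[R(T)]\ge\frac16\min\Big\{T,\frac{KM}{108\Delta^2}\Big\}.
$$

*Part (ii) holds even if the learner is told the changepoints.*

Combining this with Corollary 3.6 determines the minimax regret.

**Corollary 4.5.** *Let $L=L_{k-1}(T\Delta^2/M)$ and $G=\rho\,(M-k+1)_+L/d$. For every $\eta\in(0,1)$,*

$$
|R^*-G|\le\eta\,G+C_\eta\frac{KM}{\Delta^2}.
$$

*In particular, fix $K,k,M,\Delta$ and let $T\to\infty$. Then $R^*$ stays bounded if $M<k$, and otherwise*

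$$
R^*\sim\frac{K-k}{K-k+1}\cdot\frac{M-k+1}{\mathrm{kl}(\frac12+\Delta,\frac12-\Delta)}\cdot\log^{(k-1)}T .
$$

*Moreover, for $K\ge3k/2$ and with absolute constants,*

$$
R^*=\Theta\Big(\min\Big\{T,\ \frac{KM+(M-k+1)_+L}{\Delta^2}\Big\}\Big).
$$

By Theorem 3.5, any $k\ge1+\log^*(T\Delta^2)$ gives regret $\mathcal O(KM/\Delta^2)$. Five slots suffice for all $T\le e^{3\cdot10^6}$. If also $K\ge3k/2$, then Theorem 4.4(ii) shows that being told the changepoints would gain at most a constant factor.

The iterated logarithm is not caused by the restriction to one duel per step. For fixed $K$, $k$, $M\ge k$ and $\Delta$, the order $\log^{(k-1)}T$ remains optimal when a duel is observed for every pair in the slate (see the end of Appendix B).

## 5 Conclusion

We determined how the weak regret of non-stationary dueling bandits depends on the number of arms shown. With $k$ slots, the first $k-2$ changes cost nothing that grows with $T$. Each later change costs an explicit multiple of $\log^{(k-1)}T$. A simple rule attains this: keep the oldest past victors on display, and remove a member when its debt exceeds the logarithm of its age.

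Like BtWR, our algorithm needs a lower bound on the gap. The additive term $KM/\Delta^2$ is determined only up to constants, and only for $K\ge3k/2$. For $k\ge3$ this term dominates at practical horizons, so its constant is a natural subject for future work.

## A HoF Regret Analysis

Let $\kappa=(g+1)/(g-1)\le3$. Stage $i$ of a knockout has at most $K/2^{i-1}$ matches, so a knockout has length $N_{\rm ko}\le C_gK/\Delta^2$. A round with counter $c$ lasts between $N(1)$ and $gN(c)+N_{\rm ko}$ steps. We have $N(1)\ge K/\Delta^2$, and we can fix $U=C_gK/\Delta^2\ge3/d$ such that

$$
gN(c)+N_{\rm ko}\le U+\frac{\kappa\log c}{d}\qquad\text{for all }c\ge1. \tag{1}
$$

**Proof of Lemma 3.1.** For a scored duel, let $X=1$ if the challenger wins and $X=-1$ otherwise.

*Part 1.* When $w$ is the challenger, the conditional mean of $X-\mu$ is at least $2\Delta/g$. With $\lambda=4\Delta/g$, Hoeffding's lemma gives

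$$
\mathbb E\big[e^{-\lambda(X-\mu)}\mid\text{past}\big]\le e^{-2\lambda\Delta/g+\lambda^2/2}=1 .
$$

By the maximal inequality for nonnegative supermartingales, $w$ is dismissed with probability at most $e^{-\lambda\ell}=e^{-8g}\le\varepsilon/(2g)$.

*Part 2.* When $w$ is the incumbent,

$$
\mathbb E[e^{\beta X}\mid\text{past}]\le(\tfrac12-\Delta)e^\beta+(\tfrac12+\Delta)e^{-\beta}=1 .
$$

If $w$ fails a lap, all $N(c)$ duels were scored. No score falls below $-\ell-2$, so the sum of the values $X$ in that lap is at least $\mu N(c)-K(\ell+2)$. We have $\beta\mu=d(g-1)/g$ and $\beta(\ell+2)\le8.8g^2+2.2\le10g^2$. By Markov's inequality, the lap is failed with conditional probability at most

$$
\exp\big(-\beta\mu N(c)+10g^2K\big)\le e^{-g^2K}c^{-(g+1)/g^2}.
$$

Multiplying over the $g$ laps proves the claim.

*Part 3.* By Hoeffding's inequality, $w$ loses a match in stage $i$ with probability at most $\varepsilon2^{-i-1}$. It therefore loses a knockout with probability at most $\varepsilon/2$. A different incumbent can pass a lap only if $w$ is dismissed. By part 1, this happens in one of the at most $g$ laps with probability at most $\varepsilon/2$. ∎

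**Proof of Lemma 3.2.** Both members took part in the last $A'-1$ roster updates. In each update at most one of them was the victor, so the sum of their debts rose by at least $1$. Each debt is at most $\log A$. Hence $A'-1\le2\log A$.

A victor is never removed, since its debt does not rise and its age does. So the incumbent is always a member. Whenever the counter increases, the incumbent is unchanged and its age increases too. Otherwise the counter is set to $1$. Thus the incumbent's age is at least $c$.

Every round lasts at least $1/\Delta^2$ steps, so up to time $T$ all ages are at most $1+T\Delta^2\le8L_0(T\Delta^2)$. For $y\ge1$ we have $1+2\log(8y)\le8\max\{1,\log y\}$. By induction, the $j$-th oldest member has age at most $8L_{j-1}(T\Delta^2)$.

If $c>1$, the incumbent is not among the $k-2$ oldest members, so $c\le8L_{k-2}(T\Delta^2)$. Taking logarithms finishes the proof. ∎

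**Proof of Lemma 3.3.** Let $w=a_{m^*}$. Continuing the segment forever can only increase its regret, so assume that it does not end. Condition on the history before $\nu_{m-1}$, which determines $c=c_m$.

*Recovery.* Consider a round that starts in the segment with counter at most $c'$. By Lemma 3.1(3) and (1), the expected time until a round ends with victor $w$ is at most

$$
\sum_{i\ge1}\varepsilon^{i-1}\Big(U+\frac{3\log(c'+i-1)}d\Big)\le2U+\frac{4\log c'}d. \tag{2}
$$

*Phase 1: until a round first ends with victor $w$.* If $c=1$, then (1) and (2) bound the expected regret of this phase by $\mathcal O(U)$. The same holds if, at time $\nu_{m-1}$, a knockout is being played or $w$ is the incumbent. In these two cases the current round costs at most $N_{\rm ko}$, and it ends with victor $w$ or with the counter reset to $1$.

It remains to treat the case in which another incumbent is playing laps. Consider a lap with counter at most $c+1$ in which $w$ is not dismissed. We claim that its regret is at most

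$$
\rho N(c+1)+N(1). \tag{3}
$$

This is clear if the counter is $1$ or if $w$ is in the hall. Otherwise the incumbent is a member outside the hall, so the hall is full. Exactly $K-k+1$ challengers are then outside the hall, and $w$ is one of them. In a lap of length $N$, the cyclic order shows $w$ at least $\lfloor N/(K-k+1)\rfloor$ times. The regret is at most $\rho N+1$, which proves (3).

Call a lap *fresh* if it starts at or after $\nu_{m-1}$ and before the next knockout. Let $\mathcal E$ be the event that $w$ is dismissed in one of the first $g$ fresh laps. By Lemma 3.1(1), $\mathbb P(\mathcal E)\le\varepsilon/2$.

Outside $\mathcal E$, the incumbent fails all of these laps. A knockout therefore begins after at most $g$ fresh laps, even if a lap already in progress at $\nu_{m-1}$ is passed. Each of these laps has counter at most $c+1$. The regret up to the end of the knockout is at most

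$$
N(c)+g\big(\rho N(c+1)+N(1)\big)+N_{\rm ko}\le\mathcal O(U)+\Big(\frac\kappa g+\kappa\rho\Big)\frac{\log c}d .
$$

The counter is then $1$, so by (2) the rest of the phase costs at most $2U$ in expectation.

On $\mathcal E$, the first such dismissal occurs in the current round or the next one. We bound the time to the end of that round by (1), and then apply (2) with $c'=c+2$. The conditional expected regret is at most $\mathcal O(U)+10\log(c)/d$.

Since $\kappa\rho+\kappa/g+5\varepsilon\le\rho+8/g$, Phase 1 has expected regret at most $\mathcal O(U)+(\rho+8/g)\log(c)/d$.

*Phase 2: the remaining time.* We divide this phase into cycles. A cycle begins when a round ends with victor $w$, so that $w$ is both the incumbent and a member. Number the following rounds $r=1,2,\dots$. A *mishap* occurs in round $r$ if

- (a) $w$ is the incumbent, is outside the hall, and fails all $g$ laps, or
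- (b) $w$ is removed from the roster at the end of the round.

The cycle ends with the first round, from its first mishap onward, whose victor is $w$. The next cycle then begins. A cycle without a mishap never ends.

No regret is incurred before the first mishap. Indeed, new members are younger than $w$, so once $w$ is in the hall it stays there until it is removed. Until it enters the hall, it remains the incumbent, and its counter in round $r$ is at least $r$. By Lemma 3.1(2), the first mishap has type (a) with probability at most

$$
e^{-g^3K}\sum_{r\ge1}r^{-1-1/g}\le(1+g)e^{-g^3K}\le\tfrac1{10}.
$$

For type (b), let $Z_r=-1$ if $w$ is the victor of round $r$, and $Z_r=2$ otherwise. By Lemma 3.1(3),

$$
\mathbb E[e^{2Z_r}\mid\text{past}]\le e^{-2}+\varepsilon e^4\le\tfrac15 .
$$

Let $A$ and $D\le\log A$ be the age and debt of $w$ at the start of the cycle. If $w$ was not removed earlier, its debt after round $r$ is

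$$
\max\Big\{D+\sum_{i=1}^rZ_i,\ \max_{1\le j\le r}\sum_{i=j+1}^rZ_i\Big\}.
$$

Removal requires this to exceed $\log(A+r)$. Then either $\sum_{i\le r}Z_i>0$, or a nonempty sum $\sum_{i=j+1}^rZ_i$ exceeds $\log(r+1)$. By Markov's inequality and a union bound, this has probability at most

$$
\pi_r=5^{-r}+\frac1{4(r+1)^2}.
$$

Since $\sum_r\pi_r<\frac12$, a cycle has a mishap with conditional probability at most $\frac35$. The expected number of cycles is therefore at most $3$.

A first mishap of type (a) costs one knockout and at most a recovery from counter $1$. Its expected cost is at most $3U$. After a first mishap of type (b) in round $r$, the incumbent is no longer $w$. So a knockout has occurred in this cycle, and the counter is at most $r$. By (2), the conditional expected regret of a cycle is at most

$$
3U+\frac4d\sum_{r\ge1}\pi_r\log r=\mathcal O(U).
$$

Phase 2 thus contributes $\mathcal O(U)$, and the lemma follows. ∎

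**Proof of Lemma 3.4.** Call a round *faulty* if it lies within one segment and its victor is not the CW of that segment. As long as a round stays in the segment where it began, it runs as if that segment never ended. By Lemma 3.1(3), each round is faulty with conditional probability at most $\varepsilon$.

Let $\nu=\nu_{m-1}$ and suppose that $c_m\ge12k+4$. At the start of the round containing $\nu$, the incumbent is then outside the hall. By Lemma 3.2, there are $k-1$ members of age at least $c_m$. At most $m-1\le k-2$ arms were the CW before $\nu$. Hence some member $u$ of age $A\ge c_m$ was never the CW before $\nu$.

Number the rounds since $u$ was last added as $1,\dots,A$, so that round $A$ contains $\nu$. An arm is added only at initialization or after a knockout, so round $1$ has counter $1$. All $A$ rounds therefore have counters at most $A$. By (1), round $1$ starts in the deterministic interval

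$$
J_A=\big(\nu-A(U+3\log(A)/d),\ \nu\big].
$$

Suppose that $u$ is the victor of $y$ of the rounds $1,\dots,A-1$. Its debt is at least $2(A-1-y)-y$ and at most $\log A\le A-1$. Thus $y\ge(A-1)/3$. All these rounds end before $\nu$, and fewer than $k$ of them meet more than one segment. So at least $(A-1)/3-k\ge A/4$ of them are faulty.

Now fix $A$. At most $1+A(U+3\log(A)/d)/N(1)\le C_gA^2$ rounds start in $J_A$, and the start of the $j$-th of them is a stopping time. Among the $A$ rounds from that time on, at least $A/4$ are faulty with probability at most $2^A\varepsilon^{A/4}\le2^{-A}$. A union bound gives, for all $x\ge12k+4$,

$$
\mathbb P(c_m\ge x)\le C_g\sum_{A\ge x}A^22^{-A}.
$$

Therefore $\mathbb E[\log c_m]\le\mathbb E[c_m]\le12k+C_g\le C_gK$. ∎

**Proof of Corollary 3.6.** There are at most $M$ runs of HoF. If run $i$ meets $M_i$ segments, then $\sum_i(M_i-1)\le M-1$. This implies

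$$
\sum_iM_i\le2M\qquad\text{and}\qquad\sum_i(M_i-k+1)_+\le(M-k+1)_+ .
$$

Since $L_{k-1}$ is 1-Lipschitz, $L_{k-1}(\lceil T/M\rceil\Delta^2)\le L_{k-1}(T\Delta^2/M)+1$. Summing Theorem 3.5 over the runs proves the claim. ∎

## B Weak Regret Lower Bound Analysis

Histories include the algorithm's internal randomness. The law of the history up to time $t$ depends only on the matrices up to time $t$. We may therefore build a deterministic instance from left to right without affecting the expected regret of earlier steps.

**Proof of Lemma 4.1.** Let $x=nd$. By averaging, one window $W$ satisfies $\mathbb E[Y_a(W)]\le ne^{-(1+2\eta)x}$. Let $\mathbb P'$ be the law after the replacement. Let $\Lambda$ be the log-likelihood ratio of $\mathbb P'$ to $\mathbb P$ for the history up to the end of $W$.

Then $\Lambda$ is a sum of $n$ terms in $[-\beta,\beta]$. Under $\mathbb P'$, each term has conditional mean at most $d$. The Azuma–Hoeffding inequality gives

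$$
\mathbb P'\big(\Lambda>(1+\eta)x\big)\le\exp\Big(-\frac{\eta^2x^2}{2n\beta^2}\Big)=\exp\Big(-\frac{\eta^2x\Delta}{\beta}\Big)\le e^{-\eta^2x/5}.
$$

Consequently,

$$
\mathbb E'[Y_a(W)]\le e^{(1+\eta)x}\,\mathbb E[Y_a(W)]+ne^{-\eta^2x/5}\le2ne^{-\eta^2x/5}.\qquad∎
$$

**Proof of Lemma 4.2.** For each of the $K-k+1$ arms $u\notin F$, choose a ranking matrix $P_u$ that puts $u$ first and the arms of $F$ last. Use the same order within $F$ for every $u$. Let $\mathbb P_u$ be the law of the history up to the end of $W$ when $P_u$ is used on $W$. Fix one arm $u_0\notin F$.

A slate containing $F$ contains at most one other arm. Any duel within such a slate has the same law under all $P_u$. Any other duel contributes at most $d$ to the divergence. By the chain rule,

$$
\mathrm{KL}(\mathbb P_{u_0},\mathbb P_u)\le d\sum_{a\in F}\mathbb E_{u_0}[Y_a(W)]\le\eta^2 .
$$

By Pinsker's inequality, the total variation distance between these laws is at most $\eta$.

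Let $s_u$ be the number of steps in $W$ at which $u$ is shown. Since $|V_t\setminus F|\le1+|F\setminus V_t|$,

$$
\sum_{u\notin F}\mathbb E_{u_0}[s_u]\le n+\eta^2/d\le(1+\eta)n .
$$

So some $u\notin F$ has $\mathbb E_{u_0}[s_u]\le(1+\eta)(1-\rho)n$. For this arm, $\mathbb E_u[s_u]\le(1-\rho+2\eta)n$. The regret in $W$ under $P_u$ is $n-s_u$. ∎

**Proof of Lemma 4.3.** Let $x=nd$. For large $C_\eta$, the condition $x\ge C_\eta k$ implies $x\ge5/\eta^2$ and $2kxe^{-\eta^2x/5}\le\eta^2$. The function $ye^{-\eta^2y/5}$ decreases for $y\ge5/\eta^2$. Hence, for every window length that is at least $n$, the bound in Lemma 4.1 is at most $\eta^2/(kd)$.

*Locking in $k-2$ arms.* Let $W_0$ be the whole block of $n_{k-1}$ steps. For $i=1,\dots,k-2$, suppose that $W_{i-1}$ has length $n_{k-i}=\Phi(n_{k-i-1})$ and that the matrices before it are fixed. Try a ranking matrix with CW $a_i$ on all of $W_{i-1}$.

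- If the expected regret in $W_{i-1}$ exceeds $n_{k-i-1}\ge bn$, keep this matrix to the end of the block. This proves the lemma.
- Otherwise, Lemma 4.1 yields a window $W_i\subset W_{i-1}$ of length $n_{k-i-1}$. Keep the matrix until $W_i$ begins.

This uses at most $k-2$ segments. The windows are nested, so every continuation by ranking matrices satisfies

$$
\mathbb E[Y_{a_i}(W_{k-2})]\le\mathbb E[Y_{a_i}(W_i)]\le\frac{\eta^2}{kd}\qquad(i=1,\dots,k-2). \tag{4}
$$

*Forcing regret.* Cut $W_{k-2}$, which has length $n_1$, into $b$ intervals of length $\Phi(n)$. Begin with a ranking matrix whose CW is $a_{k-1}$. We treat the intervals in order and maintain that the current CW $a$ is not among $a_1,\dots,a_{k-2}$.

- If keeping the current matrix causes expected regret above $n$ in the interval, keep it.
- Otherwise, Lemma 4.1 yields a window $W$ of length $n$ in the interval such that $\mathbb E[Y_a(W)]\le\eta^2/(kd)$ under every ranking matrix on $W$. Together with (4), this verifies the hypothesis of Lemma 4.2 for $F=\{a_1,\dots,a_{k-2},a\}$. At the start of $W$, switch to the matrix given by that lemma.

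Each interval contributes expected regret at least $(\rho-2\eta)n$ and uses at most one changepoint. The total number of segments is at most $(k-2)+1+b$. ∎

**Proof of Theorem 4.4(i).** It suffices to prove the bound with $1-8\eta$ in place of $1-\eta$, for $\eta\le\frac1{10}$. Let $L=L_{k-1}(T\Delta^2/M)$. If $M<k$ or $L\le C_\eta K$, the claimed bound is nonpositive once its constant is large enough. So assume that $M\ge k$ and $L>C_\eta K$, with $C_\eta$ large. Set

$$
n=\Big\lfloor\frac{L}{(1+3\eta)d}\Big\rfloor,\qquad x=nd,\qquad B=\lceil k/\eta\rceil .
$$

Then $x\ge L/1.3-1$, so Lemma 4.3 applies.

We first check that its blocks are short enough for all $b\le B$. Write $x_j=n_jd$. Since $x\ge k$ and $x$ is large in terms of $\eta$,

$$
2x_1\le4Bx\,e^{(1+2\eta)x}\le e^{(1+3\eta)x}\le e^{L},\qquad 2x_{j+1}\le4x_je^{1.2x_j}\le e^{2x_j}.
$$

Hence $2x_{k-1}$ is at most the $(k-1)$-fold exponential of $L$. As $L>1$, no truncation occurs in the definition of $L$, and this exponential equals $T\Delta^2/M$. Thus $n_{k-1}\le T/M$, and $M$ blocks fit into the horizon.

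Write $M=q(k-1+B)+r$ with $0\le r<k-1+B$. Place $q$ consecutive blocks with $b=B$. If $r\ge k$, add one block with $b=r-k+1$. Keep the last matrix until time $T$. This instance has at most $M$ segments.

The sum of the values $b$ is $h=qB+(r-k+1)_+$, and

$$
h\ge M-k+1-q(k-1)\ge M-k+1-\eta h .
$$

Using $\rho\ge\frac12$, we conclude that

$$
\mathbb E[R(T)]\ge\frac{M-k+1}{1+\eta}\,(\rho-2\eta)\Big(\frac{L}{(1+3\eta)d}-1\Big)\ge(1-8\eta)\,\rho\,\frac{(M-k+1)L}{d}-M.\qquad∎
$$

**Proof of Theorem 4.4(ii).** Consider a window of length $n\le\lceil K/(108\Delta^2)\rceil$ after any fixed sequence of matrices. Under a reference law $\mathbb P_0$, all duels in the window are fair. Under $\mathbb P_j$, arm $a_j$ beats every other arm with probability $\frac12+\Delta$, and all other duels are fair.

The slates in the window depend only on the earlier history and the first $n-1$ duels of the window. Each duel involves at most two arms, and $\mathrm{kl}(\frac12,\frac12+\Delta)\le3\Delta^2$. For the laws of these slates, the chain rule, Pinsker's inequality and Jensen's inequality give

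$$
\frac1K\sum_{j=1}^K\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\sqrt{\frac{3\Delta^2(n-1)}K}\le\frac16 .
$$

At each step $t$ of the window, therefore,

$$
\frac1K\sum_{j=1}^K\mathbb P_j(a_j\in V_t)\le\frac kK+\frac16\le\frac56 .
$$

So some $j$ causes expected regret at least $n/6$ in the window. Cover the first $\min\{T,M\lceil K/(108\Delta^2)\rceil\}$ steps by at most $M$ such windows, and choose their matrices in order. The window boundaries are fixed in advance, so they may be revealed to the learner. ∎

**Proof of Corollary 4.5.** The first display follows from Theorem 4.4(i) and from Corollary 3.6 with $g=\lceil16/\eta\rceil$. Letting $T\to\infty$ and then $\eta\to0$ gives the asymptotic statement.

For the last statement, take $\eta=\frac12$. The upper bound follows together with $R(T)\le T$. If $G\ge4C_{1/2}KM/\Delta^2$, then $R^*\ge G/4$, which gives the lower bound. Otherwise $G=\mathcal O(KM/\Delta^2)$, and the lower bound follows from Theorem 4.4(ii). ∎

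**Feedback on all pairs.** Let $s=\binom k2$. An algorithm that observes all pairs for $T$ steps can be simulated in our model over $sT$ steps, by showing each slate $s$ times. In the proof of Theorem 4.4(i) for horizon $sT$, round $n$ down to a multiple of $s$. Every change in that construction occurs after a multiple of $n$ steps. The resulting instance therefore corresponds to one for the simulated algorithm, whose regret is exactly $1/s$ times that of the simulation. This gives the lower bound $\Omega(\log^{(k-1)}T)$ for fixed $K$, $k$, $M\ge k$ and $\Delta$. The upper bound carries over by ignoring the extra duels.
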